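# Few Cuts, Found Fast, Without Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ point sets of total size $n$ in $\mathbb R^d$, for fixed $d\ge2$, each with a bound on how many of its points one cell of an arrangement may contain. Let $k$ be the least number of hyperplanes that meet these bounds. Har-Peled and Jones gave an $O(\log(mn))$-approximation in $O(mn^{d+3})$ time. We give a randomized $O(\log(2k\Delta))$-approximation that violates no bound, where $\Delta\le m$ is the largest number of the sets whose convex hulls meet a common $(d-2)$-flat. It runs in $\widetilde O(n+k^d)$ time for $d\le3$, and in $\widetilde O(\min\{nk^{d-1},\,n+k^{d^2+d}\})$ time in general. The ratio and the running time hold with high probability.

## 1. Introduction

### 1.1 Motivation & the problem

Many algorithms begin by dividing their data into small parts. When several data sets are divided together, it is convenient to use the same few linear tests for all of them. By the Ham-Sandwich Theorem, one hyperplane bisects any $d$ sets in $\mathbb R^d$. For more sets, or smaller parts, the number of hyperplanes needed depends on the input. Har-Peled and Jones [HJ18] posed the resulting optimization problem.

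**Problem 1.1.** We are given finite sets $P_1,\dots,P_m\subset\mathbb R^d$, which may share points, and integers $1\le\mu_i\le|P_i|$. Find as few hyperplanes as possible so that, for every $i$, each cell of their arrangement holds at most $\mu_i$ points of $P_i$.

Throughout, $d\ge2$ is fixed, $n=\sum_i|P_i|$, and $k$ is the optimum. We assume $k\ge1$. Parallel hyperplanes show that $k\le\sum_i(\lceil|P_i|/\mu_i\rceil-1)<n$.

The optimum can be tiny compared with both $n$ and $m$. For example, a few lines can halve very many clusters that are strung along them. For such inputs one would like a ratio that does not grow with the data, and a running time close to that of reading it.

### 1.2 Background

**Splitting point sets.** The main theorem of [HJ18] is an $O(\log(mn))$-approximation in $O(mn^{d+3})$ time, obtained by greedy submodular covering. Improving its ratio was left open there.

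For halving, Chekuri, Inamdar, Quanrud, Varadarajan and Zhang [CIQ+22] obtained a bicriteria $O(\log m)$-approximation. Their cells may hold a larger fraction of each set than was requested.

In the plane, Har-Peled and Zheng [HZ23] meet all the bounds with $O(k^{3/2}\log^{3/2}k)$ lines. Their expected running time is $O(n\log(m/\xi))+(m/\xi)^{O(1)}$, where $\xi=\min_i\mu_i/|P_i|$. For separating one planar set into singletons, an $O(\log k)$-approximation in $\widetilde O(n^{2/3}k^{5/3})$ time is known [HJ20]. Portal and Rubin [PR26] prove Helly-type theorems for splitting many sets.

**Partial covering.** Multiple partial covering constraints can be handled by the knapsack-cover inequalities of Carr et al. [CFLP00]. In general this costs a factor logarithmic in the number of constraints [BGKR14, IV18, CIQ+22]. Problem 1.1 has one such constraint for each point of each set, so these results again give a ratio of $O(\log n)$.

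### 1.3 Our results

Define the **overlap** of an instance as
$$\Delta=\max_F\bigl|\{i:\operatorname{conv}(P_i)\cap F\neq\emptyset\}\bigr|,$$
where $F$ ranges over the $(d-2)$-flats. Thus $1\le\Delta\le m$. In the plane, $\Delta$ is the largest number of the hulls that share a point.

Theorem 3.10 gives a randomized $O(\log(2k\Delta))$-approximation for Problem 1.1. It meets every bound exactly, and it needs to know neither $k$ nor $\Delta$. Its running time is $\widetilde O(n+k^d)$ for $d\le3$, and $\widetilde O(\min\{nk^{d-1},n+k^{d^2+d}\})$ for $d\ge4$. Both guarantees hold with high probability. Some consequences follow.

* On every instance the ratio is $O(\log(2mk))$ and the time is $\widetilde O(n^d)$. The ratio is never asymptotically worse than that of [HJ18].
* If $\mu_i\ge\alpha|P_i|$ for all $i$, then $k\le m/\alpha$, and the ratio is $O(\log(2m/\alpha))$. For halving, this is the ratio of [CIQ+22] with no violation of the bounds.
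* If $\Delta=k^{O(1)}$, the ratio is $O(\log 2k)$, however large $m$ and $n$ are. This includes planar sets with pairwise disjoint hulls.
* Separating planar points by lines has an $O(\log 2k)$-approximation in $\widetilde O(n+k^2)$ time. The worst case thus drops from $\widetilde O(n^{7/3})$ in [HJ20] to $\widetilde O(n^2)$.

In the plane, our ratio improves on that of [HZ23] whenever $\log\Delta=o(\sqrt k\log^{3/2}k)$. For larger overlap, their ratio can be the better one.

**Sketch of the algorithm.** We first compute an $O(\log n)$-approximation quickly, by running the greedy algorithm on small random subsets of the overfull cells. If $k$ is polynomially large in $n$, this is already good enough.

Otherwise, we sample a few constraints and round a fractional solution for them. A random block of $O(k)$ hyperplanes, together with a fixed $\varepsilon$-net, satisfies any one constraint with constant probability. The main point is that $O(\log(2k\Delta))$ blocks satisfy all of them. The reason is geometric. If a convex set avoids polynomially many suitable $(d-2)$-flats, then constantly many segments inside it detect every sampled hyperplane that splits it. The number of input sets that do not avoid these flats is controlled by $\Delta$.

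**Paper organization.** Section 2 sets up notation and tools. Section 3.1 gives the fast greedy algorithm, Section 3.2 the fractional solution, and Section 3.3 the geometric lemma. Section 3.4 combines them, and Section 4 lists open problems.

## 2. Preliminaries

We work in the real RAM with random sampling. Constants may depend on $d$, and $\widetilde O$ hides powers of $\log n$. *With high probability* means with probability at least $1-n^{-c}$, for any prescribed constant $c$. General position is not assumed. Let $U=\bigcup_iP_i$.

### 2.1 Cuts and demands

A **cut** is a nonconstant affine function $g$ on $\mathbb R^d$. It **separates** $p$ and $q$ if exactly one of $g(p),g(q)$ is negative, and it **splits** a set if it separates two of its points. As in the reduction of [HJ18], a hyperplane thus acts through one of its halfspaces. Adding a small positive constant to $g$ moves its zero set off any given finite set and leaves the partition of that set unchanged. We call this *shifting* $g$.

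The **classes** of a set $H$ of cuts are the maximal subsets of $\mathbb R^d$ that no cut of $H$ splits. A **piece** of $P_i$ is a nonempty intersection of $P_i$ with a class.

A **demand** is a pair $(i,q)$ with $q\in P_i$, so there are $n$ demands. Let $S_H(i,q)$ be the piece of $P_i$ containing $q$. The **excess** of the demand is
$$b_H(i,q)=\max\{0,\ |S_H(i,q)|-\mu_i\}.$$
The set $H$ **meets** the demand if the excess is zero. It is feasible for Problem 1.1 if it meets all demands.

We use the following standard facts.

* **(F1)** A set of $s\ge1$ cuts has $O(s^d)$ classes. Using point location [Cha93], $N$ points can be grouped by class in $O(N+s^d)$ time, up to polylogarithmic factors.
* **(F2)** Cuts induce $O(n^d)$ different partitions of $U$.
* **(F3)** Let $\nu$ be a distribution on a finite set of cuts, and let $0<\varepsilon\le1/2$. With probability at least $1/2$, a sample of $O(\varepsilon^{-1}\log\varepsilon^{-1})$ cuts from $\nu$ separates every pair of points that a random cut from $\nu$ separates with probability at least $\varepsilon$. This is the $\varepsilon$-net theorem [HW87]. The relevant VC dimension is bounded by (F1).
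* **(F4)** Given $r$ points in $\mathbb R^d$ and an integer $2\le\sigma<r$, the points can be partitioned into groups of size between $\sigma$ and $2\sigma$, each contained in a relatively open simplex, so that every hyperplane crosses $O((r/\sigma)^{1-1/d})$ of the simplices [Mat92]. A simplex may be unbounded or of lower dimension. A hyperplane *crosses* it if it meets it without containing it.

### 2.2 A small pool of candidates

Let $Q$ be a finite set that affinely spans $\mathbb R^d$. Let $C(Q)$ contain two cuts, $g$ and $-g$, for each hyperplane spanned by points of $Q$. Then $|C(Q)|=O(|Q|^d)$. The next lemma uses an argument of Alon and Kalai [AK95]. A planar variant was applied to Problem 1.1 in [HZ23].

**Lemma 2.1.** *For every cut $h$ there are at most $2(d+1)$ cuts in $C(Q)$ with the following property. Whenever $h$ separates a point $q\in Q$ from a point $p\in U$, so does one of these cuts.*

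*Proof.* Shift $h$ so that it does not vanish on $Q\cup U$. The affine functions $g$ with $g(q)h(q)\ge0$ for all $q\in Q$ form a pointed polyhedral cone in $\mathbb R^{d+1}$. Each extreme ray vanishes on $d$ affinely independent points of $Q$, so it is generated by a member of $C(Q)$. By Carathéodory's theorem, $h$ is a positive combination of at most $d+1$ such generators $g_j$. Take the cuts $\pm g_j$.

If $h(q)>0>h(p)$, then all $g_j(q)\ge0$ and some $g_j(p)<0$, so this $g_j$ separates $p$ and $q$. If $h(q)<0<h(p)$, the same argument applies to $-h$ and the cuts $-g_j$. ∎

## 3. Problems and reductions

### 3.1 Greedy splitting from random probes

We rescale the potential of [HJ18]. For a set $H$ of cuts, let
$$\Phi(H)=\sum_{(i,q)}\frac{b_H(i,q)}{\mu_i}\le n^2.$$
When $\Phi(H)>0$, a **probe** is drawn as follows. Choose a demand $(i,q)$ with probability $b/(\mu_i\Phi(H))$, where $b=b_H(i,q)$. Then draw $\lceil|S|/b\rceil$ independent uniform points from $S=S_H(i,q)$.

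The point $q$ is the *apex* of the probe. A set $X$ of cuts **hits** the probe if some cut of $X$ separates $q$ from a drawn point. Let $\pi(X)$ be the probability of this event.

**Lemma 3.1.** *Let $\rho=1-\Phi(H\cup X)/\Phi(H)$. Then $\rho/2\le\pi(X)\le2\rho$. The expected number of points drawn for a probe is at most $2+2n/\Phi(H)$.*

*Proof.* Fix the chosen demand, and suppose that $X$ separates $y$ points of $S$ from $q$. Adding $X$ lowers the excess by $\min(b,y)$. The probe is hit with probability $1-(1-y/|S|)^{\lceil|S|/b\rceil}$. This is at least $1-e^{-y/b}\ge\frac12\min(1,y/b)$. Since $\lceil|S|/b\rceil\le2|S|/b$, it is at most $2\min(1,y/b)$. Averaging over the demand proves the first claim.

As $|S|=\mu_i+b$, the expected number of points is at most
$$\sum_{(i,q):\,b>0}\frac{b}{\mu_i\Phi(H)}\cdot\frac{2(\mu_i+b)}{b}\le\frac{2n}{\Phi(H)}+2.\qquad∎$$

**Lemma 3.2.** *There is a randomized algorithm that returns a feasible set of cuts. With high probability, the set has size $O(k\log n)$, and the running time is $\widetilde O(n+k^d)$ for $d\le3$ and $\widetilde O(\min\{nk^{d-1},n+k^{d^2+d}\})$ for $d\ge4$.*

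*Proof.* Try the guesses $\kappa=1,2,4,\dots$ in turn. For each guess, put $\kappa'=2(d+1)\kappa$, start with $H=\emptyset$, and repeat the following phase while $\Phi(H)>\kappa$.

1. Draw $T=\lceil c\kappa\log n\rceil$ independent probes, where $c$ is a large constant. Let $Q$ consist of their apexes and the vertices of a fixed full-dimensional simplex.
2. Scan $C(Q)$. Select a cut if it hits at least $T/(8\kappa')$ probes that no previously selected cut hits.
3. Add the set $X$ of selected cuts to $H$. If the potential is not now at most $15/16$ of its previous value, abandon the guess.

There are $O(\log n)$ phases per guess, and each selects at most $8\kappa'$ cuts.

*Finishing.* Suppose $\Phi(H)\le\kappa$. A piece $S$ of $P_i$ with excess $b>0$ contributes $|S|b/\mu_i\ge b$ to the potential. Sort it along a generic direction and divide it into runs of at most $\mu_i$ points. This takes $\lceil b/\mu_i\rceil\le b$ parallel cuts. So at most $\kappa$ further cuts make $H$ feasible.

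*Progress.* Suppose $\kappa\ge k$. By (F2), there are $n^{O(\kappa)}$ sets of at most $8\kappa'$ cuts that differ on $U$. By Hoeffding's inequality and a union bound, with high probability each such set $Y$ hits a fraction of the probes that is within $1/8$ of $\pi(Y)$.

An optimal solution has $\rho=1$, so it hits at least $3T/8$ probes. By Lemma 2.1, some $\kappa'$ cuts of $C(Q)$ hit at least $3T/8$ probes as well. After the scan, each of these cuts hits fewer than $T/(8\kappa')$ probes missed by $X$. Hence $X$ hits at least $T/4$ probes, and $\pi(X)\ge1/8$. By Lemma 3.1, the potential loses at least a $1/16$ fraction. Thus, with high probability, some guess $\kappa<2k$ succeeds.

*Running time.* By (F1), computing the pieces and the potential takes $\widetilde O(n+\kappa^d)$ time. Since $\Phi(H)>\kappa$, Lemma 3.1 bounds the expected total size of the probes by $O(n\log n)$. We choose the $T$ demands first, and choose them again if the resulting size would exceed twice this bound. With high probability $O(\log n)$ attempts suffice. This conditioning at most doubles the failure probability above.

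For the scan, consider the $O(T^{d-1})$ flats spanned by $d-1$ affinely independent points of $Q$. Up to positive scaling, the cuts vanishing on one such flat form a circle. Each circle contains $O(T)$ candidates, and every candidate lies on one of the circles.

A cut misses a probe exactly when it is negative on all of the probe's points, apex included, or nonnegative on all of them. Each of these conditions defines an intersection of half-circles. So the cuts on the circle that hit a probe form $O(1)$ arcs. Given the arcs, we sweep the circle while maintaining the probes that are not yet hit and whose arcs contain the current position. This takes $\widetilde O(T)$ time per circle. Visiting a candidate more than once is harmless.

It remains to compute the arcs.

* Inspecting every probe point for every circle takes $\widetilde O(nT^{d-1})$ time.
* For $d\le3$, the endpoints of the arcs are given by the tangents to the probe's convex hull through a point ($d=2$) or a line ($d=3$). After near-linear preprocessing of the hulls, each query takes logarithmic time [DK90]. The total is $\widetilde O(n+T^d)$.
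* For any $d$, we can first keep, in each probe, only one point from each class of $C(Q)$. By (F1), this takes $\widetilde O(n+T^{d^2})$ time and leaves $O(T^{d^2+1})$ points in all. Direct inspection then takes $\widetilde O(T^{d^2+d})$ time.

We use the fastest applicable method. Since $T=\widetilde O(k)$ and $k<n$, the bounds follow. ∎

### 3.2 Meeting a few demands: the fractional solution

**Problem 3.3.** Given a set $D$ of at most $a$ demands, find few cuts that meet all demands of $D$. We compare their number with the optimum $k$ of the whole instance.

Let $Q$ consist of the points of these demands and the vertices of a simplex, and put $C=C(Q)$. By Lemma 2.1, there is a nonempty $C^*\subseteq C$ of size at most $2(d+1)k$ that meets all of $D$.

For each index $i$ occurring in $D$, merge the points of $P_i$ that lie in a common class of $C$, and record the multiplicities. A similar merging step appears in [HZ23]. By (F1), it takes $\widetilde O(n+a^{d^2})$ time and leaves $a^{O(1)}$ weighted points. All computations involving only $C$ and $D$ are then done on these points. The analysis still refers to the original points.

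The next lemma adapts the knapsack-cover rounding of [BGKR14, IV18, CIQ+22]. The fractional solution is found by reweighting, as in [Cla93, BG95].

**Lemma 3.4.** *After the merging step, in $\widetilde O(a^{O(1)})$ time with high probability, one can compute an integer $z$ with $2\le z=O(\min\{k,a^d\})$, a distribution $\nu$ on $C$, and a set $R\subseteq C$ of size $O(z\log z)$, with the following property. Let a **block** $B$ consist of $16z$ independent draws from $\nu$. Then each demand of $D$ is met by $R\cup B$ with probability at least $3/4$.*

*Proof.* For a nonnegative vector $x\in\mathbb R^C$ and a demand $(i,q)\in D$, define
$$N=\Bigl\{p\in P_i:\sum_{g\text{ separates }p,q}x_g\le\tfrac12\Bigr\},\qquad b=|N|-\mu_i.$$
Let $Y_g$ be the set of points of $N$ that $g$ separates from $q$. We seek $x$ such that every demand of $D$ with $b>0$ satisfies
$$\sum_{g\in C}x_g\alpha_g\ge1,\qquad\text{where }\alpha_g=\min\{1,|Y_g|/b\}.\tag{3.1}$$

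*Finding $x$.* Fix $z$, start with weights $w_g=1$, and let $x=zw/\|w\|_1$. While some demand violates (3.1), multiply every $w_g$ by the corresponding $1+\alpha_g$ and recompute $x$. An update multiplies $\|w\|_1$ by less than $1+1/z$.

The set $C^*$ meets the demand, so it separates at least $b$ points of $N$ from $q$. Therefore $\sum_{g\in C^*}\alpha_g\ge1$, and the update at least doubles $\prod_{g\in C^*}w_g$. After $\tau$ updates,
$$2^{\tau/|C^*|}\le\|w\|_1\le|C|e^{\tau/z}.$$
If $z\ge2|C^*|$, this forces $\tau\le3z\ln|C|$. We try $z=2,4,8,\dots$, abandoning a value when it exceeds this number of updates. We obtain $x$ satisfying (3.1) with $\|x\|_1=z\le4|C^*|$.

Put $\nu=x/z$. Apply (F3) with $\varepsilon=1/(2z)$ to get a set $R$ that, for each demand $(i,q)\in D$, separates $q$ from every point of $P_i\setminus N$. We check this property and resample until it holds.

*One block.* Fix a demand. If $b\le0$, then $R$ meets it. Otherwise it suffices that $B$ separate $b$ points of $N$ from $q$. Let $Z_j$ be the set of points of $N$ separated from $q$ by the first $j$ draws, and let $f_j=\min\{2b,|Z_j|\}$. If $|Z_j|<b$ and the next draw is $g$, then
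$$f_{j+1}-f_j\ge\min\{b,|Y_g\setminus Z_j|\}\ge b\alpha_g-|Y_g\cap Z_j|.$$
By (3.1) and the definition of $N$, the conditional expectation of the right side is at least $(b-|Z_j|/2)/z\ge b/(2z)$.

Let $\varphi=\Pr[\,|Z_{16z}|<b\,]$. For every $j\le16z$ we have $|Z_j|<b$ with probability at least $\varphi$. Since $f_j$ never decreases,
$$2b\ge\mathbb E[f_{16z}]\ge16z\cdot\varphi\cdot\frac b{2z}.$$
Hence $\varphi\le1/4$. ∎

A union bound shows that $O(\log 2a)$ blocks meet all of $D$ with constant probability. We will need $a=n^{\Omega(1)}$, so this bound is too weak. The geometry gives one that does not depend on $a$.

### 3.3 Sets that avoid a few flats

A convex set may be touched by many hyperplanes, each cutting off a different small cap. No bounded number of segments then detects all of these hyperplanes. We show that such a set must meet one of a few flats that depend only on the hyperplanes.

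Call a finite family of cuts **admissible** if its members are pairwise nonproportional and are all positive at some common point.

**Lemma 3.5.** *There is a constant $r=r(d)$ such that every admissible family $J=\{h_1,\dots,h_r\}$ has a set $G(J)$ of $O(1)$ affine functions with the following property. Let $q,u$ be points at which all $h_j$ are positive, and let $p_1,\dots,p_r$ be points with $h_j(p_j)<0$. Then some $g\in G(J)$ is nonnegative at $q$ and $u$, and satisfies $g(p_j)<0$ for two different indices $j$.*

*Proof.* Fix a point $o$ at which all $h_j$ are positive, and scale so that $h_j(o)=1$. The $h_j$ are now distinct points of the $d$-dimensional affine space $A$ of affine functions $g$ with $g(o)=1$.

Apply (F4) in $A$. Intersect the closure of each resulting simplex with a bounded simplex containing all the $h_j$. This gives polytopes with at most $v$ vertices each, where $v$ depends only on $d$. Take the group size to be $\sigma=v+1$, and let $G(J)$ be the set of all vertices of these polytopes.

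Each of the sets $\{g\in A:g(q)=0\}$ and $\{g\in A:g(u)=0\}$ is a hyperplane of $A$ or is empty. There are at least $r/(2\sigma)$ simplices, and these two sets cross only $O((r/\sigma)^{1-1/d})$ of them. For a large enough constant $r$, some simplex is crossed by neither.

This simplex contains some $h_j$, which is positive at $q$ and $u$. So the simplex is disjoint from both sets, and all its members are positive at $q$ and $u$. Consequently, the vertices of its polytope are nonnegative at $q$ and $u$.

Each $h_j$ in the corresponding group is a convex combination of these vertices, so some vertex is negative at $p_j$. The group has more than $v$ members, and hence one vertex serves two indices. ∎

**Lemma 3.6.** *There is a constant $t=t(d)$ such that every set $X$ of at most $s$ cuts, $s\ge2$, has a family $\mathcal F$ of $s^{O(1)}$ flats of dimension $d-2$ with the following property. Suppose $q\in S\subseteq U$ and $\operatorname{conv}(S)$ misses every flat of $\mathcal F$. Then there is $W\subseteq S$ with $|W|\le t$ such that every cut of $X$ that splits $S$ separates $q$ from a point of $W$.*

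*Proof.* Shift the cuts of $X$ so that none vanishes on $U$, and let $X^\pm=\{\pm h:h\in X\}$. Let $G$ be the union of $X^\pm$ and the sets $G(J)$, over all admissible $J\subseteq X^\pm$ of size $r$. Then $|G|=O(s^r)$. Let $\mathcal F$ consist of all $(d-2)$-flats of the form $\{g=g'=0\}$ with $g,g'\in G$. Put $t=2^r$.

Fix $S$ and $q$. For $g\in G$ with $g(q)\ge0$, call $\{p\in S:g(p)<0\}$ the **cap** of $g$.

*Any two caps are nested or disjoint.* Otherwise, there are $g,g'$ and points $y_1,y_2,y_3\in S$ such that $y_1$ is in both caps, $y_2$ is only in the cap of $g$, and $y_3$ is only in the cap of $g'$. The segment $y_1y_2$ contains a point with $g'=0$ and $g<0$. The segment $y_3q$ contains a point with $g'=0$ and $g\ge0$. Between these two points lies a point of $\operatorname{conv}(S)$ with $g=g'=0$. Also, $g'$ is nonconstant, and $g$ does not vanish identically on $\{g'=0\}$. So $\{g=g'=0\}$ is a flat of $\mathcal F$ meeting $\operatorname{conv}(S)$, a contradiction.

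*Choosing $W$.* Orient each cut of $X$ that splits $S$ so that it is positive at $q$. Among the caps of these cuts, take the distinct inclusion-minimal ones, and let $h_1,\dots,h_\ell$ be cuts defining them. These caps are nonempty and pairwise disjoint. Choose $p_j$ in the cap of $h_j$, and put $W=\{p_1,\dots,p_\ell\}$.

The cap of every cut of $X$ that splits $S$ contains a minimal cap, so $W$ has the required separation property. Moreover,
$$h_j(p_j)<0,\qquad h_j(q)>0,\qquad h_j(p_{j'})>0\quad\text{for }j'\ne j.\tag{3.2}$$

*Bounding $|W|$.* Suppose $\ell\ge2^r$. Take the nonempty intersections of all caps with $W$, together with $W$ and its singletons. Under inclusion these sets form a rooted tree whose leaves are the points of $W$.

Walk down from the root, always moving to a largest child, until reaching a leaf $u$. At a node with $c$ children, the size drops by a factor of at most $c\le2^{c-1}$, and we pass by $c-1$ children. So we pass by at least $\log_2\ell\ge r$ children in total. They are pairwise disjoint, and none contains $u$. Choose one point from each of $r$ of them.

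If a cap contains two chosen points, its intersection with $W$ is a node of the tree that lies inside none of the children we passed by. That node is therefore on the walk, and the cap contains $u$.

On the other hand, by (3.2), the $r$ cuts $h_j$ belonging to the chosen points form an admissible family and are all positive at $q$ and $u$. Lemma 3.5 gives a cap that contains two chosen points and does not contain $u$. This contradiction shows that $\ell<t$. ∎

**Remark 3.7.** Grelier et al. [GIMS19] showed that halfplanes have bounded VC dimension with respect to disjoint planar convex sets, and that this fails for overlapping sets and in higher dimensions. Lemma 3.6 is in a similar spirit, with flats of codimension two measuring the overlap.

### 3.4 Meeting all the demands

We now bound the number of blocks needed, using the double-sampling method behind the $\varepsilon$-net theorem [HW87].

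**Lemma 3.8.** *Let $R,\nu,z$ be as in Lemma 3.4, and let $B_1,\dots,B_L$ be independent blocks. There is a constant $c$ such that, for $L\ge c\log(2k\Delta)$, the set $H=R\cup B_1\cup\dots\cup B_L$ meets all of $D$ with probability at least $1/2$.*

*Proof.* Draw further independent blocks $B'_1,\dots,B'_L$. Call a demand of $D$ a *witness* if $H$ does not meet it, but $R\cup B'_j$ meets it for at least $L/2$ indices $j$.

Suppose $H$ fails to meet some demand, and fix one. By Lemma 3.4 and Markov's inequality, this demand is a witness with probability at least $1/2$. So the probability that $H$ fails is at most twice the probability that a witness exists.

Condition on the unordered pairs $\{B_j,B'_j\}$. Which member of each pair is $B_j$ is then decided by $L$ independent fair coins. The union $X$ of $R$ and all $2L$ blocks is fixed, and has size at most $s=|R|+32zL$.

Consider any fixed property of blocks. The event that no $B_j$ has the property, while at least $\lambda$ of the $B'_j$ do, has probability at most $2^{-\lambda}$. Indeed, the event is possible only if at least $\lambda$ pairs have exactly one member with the property, and it determines the coins of all those pairs.

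Let $\mathcal F$ be the family that Lemma 3.6 gives for $X$. There are two kinds of witnesses $(i,q)$.

*Case 1: $\operatorname{conv}(P_i)$ meets a flat of $\mathcal F$.* There are at most $\Delta|\mathcal F|$ such indices $i$. Whether a subset of $X$ meets $(i,q)$ depends only on $i$ and on the class of $X$ containing $q$. For each of these $O(\Delta|\mathcal F|s^d)$ combinations, consider the property "$R\cup B$ meets the demand". For a witness, no $B_j$ has this property and at least $L/2$ of the $B'_j$ do. So a witness of this kind exists with probability $O(\Delta|\mathcal F|s^d2^{-L/2})$.

*Case 2: $\operatorname{conv}(P_i)$ misses all flats of $\mathcal F$.* The piece $S=S_H(i,q)$ has more than $\mu_i$ points, and no cut of $R$ splits it. Hence, whenever $R\cup B'_j$ meets the demand, some cut of $B'_j$ splits $S$. Apply Lemma 3.6 to $S$ and $q$. Some point $p$ of the resulting set $W$ is separated from $q$ by at least $L/(2t)$ of the blocks $B'_j$. Since $p\in S$, no $B_j$ separates $p$ from $q$.

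The property "$B$ separates $p$ from $q$" depends only on the classes of $X$ containing $p$ and $q$. So a witness of this kind exists with probability $O(s^{2d}2^{-L/(2t)})$.

Altogether, $H$ fails with probability at most $\Delta s^{O(1)}2^{-L/(2t)}$. Since $s=O(k(L+\log2k))$, this is at most $1/2$ when $L\ge c\log(2k\Delta)$ and $c$ is large enough. ∎

**Lemma 3.9.** *There is a constant $\beta=\beta(d)\ge d$ and a randomized algorithm that returns a solution to Problem 3.3. With high probability, it uses $O(k\log(2k\Delta))$ cuts and $\widetilde O(n+a^\beta)$ time.*

*Proof.* Merge the points and apply Lemma 3.4. For $L=1,2,4,\dots$, make $\Theta(\log n)$ independent trials, each drawing $L$ blocks. Test each trial on the merged points, and return the first union of $R$ and the blocks that meets $D$.

By Lemma 3.8, with high probability this stops with $L=O(\log(2k\Delta))=O(\log n)$. The output has $|R|+16zL=O(k\log(2k\Delta))$ cuts or fewer. After merging, all the work takes $\widetilde O(a^{O(1)})$ time. ∎

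It remains to pass from a few demands to all of them. For this we use the counting argument of Occam's razor [BEHW87].

**Theorem 3.10.** *Fix $d\ge2$. Consider an instance of Problem 1.1 with total size $n$, optimum $k\ge1$, and overlap $\Delta\le m$. There is a randomized algorithm that returns a set of hyperplanes such that every cell contains at most $\mu_i$ points of $P_i$, for all $i$. With high probability, the number of hyperplanes is*
$$O\bigl(k\log(2k\Delta)\bigr),$$
*and the running time is*
$$\widetilde O(n+k^d)\quad\text{for }d\le3,\qquad\widetilde O\bigl(\min\{nk^{d-1},\,n+k^{d^2+d}\}\bigr)\quad\text{for }d\ge4.$$

*Proof.* We may assume that $n$ exceeds a suitable constant. Compute a feasible set $H_0$ by Lemma 3.2, so that $k\le|H_0|=O(k\log n)$. Put $a=\lceil n^{1/\beta}\rceil$.

If $|H_0|>a^{1/4}$, then $k=\Omega(n^{1/(4\beta)}/\log n)$. Hence $\log n=O(\log2k)$, and we return $H_0$.

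Otherwise $k\le a^{1/4}$. Start with $H=\emptyset$, and repeat the following round while the set $V$ of demands not met by $H$ is nonempty. If $|V|\le a$, let $D=V$. Otherwise, let $D$ consist of $a$ independent uniform samples from $V$. Solve Problem 3.3 for $D$ by Lemma 3.9, and add the resulting cuts to $H$.

Consider a round with $|V|>a$. With high probability it adds $O(k\log n)=O(a^{1/4}\log n)$ cuts. By (F2), there are $\exp(O(a^{1/4}\log^2n))$ sets of cuts of this size that differ on $U$. A fixed set that leaves more than $|V|/\sqrt a$ demands of $V$ unmet meets all of $D$ with probability at most
$$(1-1/\sqrt a)^a\le e^{-\sqrt a}.$$
By a union bound, with high probability no such set meets $D$. So the round shrinks $V$ by a factor of at least $\sqrt a\ge n^{1/(2\beta)}$.

There are therefore at most $2\beta+1=O(1)$ rounds, each adding $O(k\log(2k\Delta))$ cuts. By Lemma 3.9 and (F1), a round takes $\widetilde O(n+a^\beta+k^d)=\widetilde O(n)$ time. The total running time is thus dominated by the bound of Lemma 3.2. ∎

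## 4. Open problems

We do not know whether the dependence on $\Delta$ can be removed in the plane. It enters only in Case 1 of Lemma 3.8, where many hulls meet a common flat. We also do not know whether $\widetilde O(n+k^d)$ time is possible for $d\ge4$. There the only step of our algorithm that exceeds this bound is the computation of tangents to the probes. Finally, it would be interesting to obtain the same guarantees deterministically.
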